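# Multi-Stage Interval Time Minimizing Transportation Problem with a Cumulative Shortfall Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A product is shipped in $k$ stages, beginning with the stock on hand. Each later batch is known beforehand only to lie between zero and an upper limit. Its size is revealed when its stage begins, and it cannot be kept for another stage. The total shortfall accumulated up to each stage is bounded. We decide in strongly polynomial time, with $k$ part of the input, whether an adaptive policy can always meet all demands within given stage deadlines, and we compute its shipments. The result extends to flows sent to a sink through arbitrary stage networks whose capacity losses obey such a budget. The proof shows that the winning states form polymatroids, and that the whole scenario tree can be replaced by one loss-free plan with a few test flows. It follows that the worst-case total time of the two-stage problem can be minimized exactly in strongly polynomial time. For fixed $k$, so can the sum of deadlines announced in advance. The feasibility problem becomes coNP-hard if any fixed positive fraction of the unspent budget expires between stages.

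**Keywords:** Time Minimizing Transportation Problem, Adaptive Robust Optimization, Network Flows, Polymatroid, Dilworth Truncation.

## Introduction

Let $I$ be a set of sources, $J$ a set of destinations with demands $b_j$, and $t_{ij}\ge0$ the time needed on route $(i,j)$. The time minimizing transportation problem (TMTP) measures a shipment $X$ by

$$T(X)=\max\{t_{ij}:x_{ij}>0\},\qquad T(0)=0.$$

In the Two Stage Interval TMTP (Sonia, Malhotra and Puri, 2004), the availability at source $i$ lies in $[a_i,a_i']$. The stock $a_i$ leaves in Stage-I, the remaining demand is covered in Stage-II, and the sum of the two times is minimized. Deterministic two-stage models continue to be studied (Kaur et al., 2024), (Zhou and Xie, 2026).

In the model of Sonia et al. the interval is a range of choice, since the planner may count on all of $a_i'$. When production is unfinished, an interval more naturally expresses ignorance, and each shipment must leave before later availabilities are known. This changes the problem. Suppose two destinations need one unit each, and one unit on hand can go to either. Each also has a private Stage-II source of one unit, and at most one unit will fail to appear. Every scenario is feasible in hindsight, yet no Stage-I shipment is safe.

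Such problems belong to adjustable robust optimization, which is intractable in general and is usually approximated by affine decision rules (Ben-Tal et al., 2004). For network flows with budgeted demands, separation is NP-hard already with two stages, although some special graphs are tractable (Atamtürk and Zhang, 2007). Exact multi-stage results are known for one-dimensional states (Bertsimas, Iancu and Parrilo, 2010). Flows that react to one round of arc failures have also been studied (Bertsimas, Nasrabadi and Stiller, 2013), (Matuschke, McCormick and Oriolo, 2017). The closest multi-round result known to us routes a *single* traveller through an acyclic or temporal graph against a bounded number of cancellations (Bellitto et al., 2024).

The main result of this paper (Theorems 4 and 5) concerns arbitrary quantities, arbitrary stage networks and any number of stages:

> Suppose that a load must be brought to a sink, that any capacity may fall to any value down to zero, and that the losses of a stage are announced when it begins. If the only restrictions are bounds on the cumulative loss, then the existence of a successful adaptive policy is equivalent to the feasibility of an explicit linear system of polynomial size with coefficients $0,\pm1$.

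Policies may depend on the past in any way, and the answer is the same for divisible and indivisible goods when the data are integers. We know of no earlier exact polynomial method for this problem. Theorem 6 applies the result to time minimization. Theorem 7 extends the reachability result for one traveller to any number of travellers, using one maximum flow computation. Theorem 8 shows that several neighbouring problems are hard.

The next section develops the theory. An algorithm, a numerical illustration and concluding remarks follow.

## Theoretical Development

### Mathematical Formulation

Write $r^+=\max(r,0)$ and $x(S)=\sum_{v\in S}x_v$, and let $e_v$ be a unit vector.

In stage 1, source $i$ ships exactly $a_i$. At the start of stage $h=2,\dots,k$, availabilities $d_i^h$ are revealed. They satisfy

$$0\le d_i^h\le c_i^h,\qquad \sum_{l=2}^{h}\sum_{i\in I}(c_i^l-d_i^l)\le\Gamma_h,$$

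where $0=\Gamma_1\le\Gamma_2\le\dots\le\Gamma_k$ are given. Source $i$ then ships at most $d_i^h$. Over all stages, destination $j$ must receive exactly $b_j$. A *timetable* $(T_1,\dots,T_k)$ is *feasible* if some policy achieves this in every scenario, using in stage $h$ only routes with $t_{ij}\le T_h$ and only the information revealed so far.

For $k=2$ and $c_i^2=a_i'-a_i$, minimizing $T_1+T_2$ over feasible timetables is the problem

$$\min_Y\Big[T(Y)+\max_d\ \min_Z T(Z)\Big],\tag{P}$$

where $Y$ and $Z$ are the two shipments. The case $\Gamma_2=0$ is the problem of Sonia et al. The case $\Gamma_2=\sum a_i'-\sum b_j$ assumes only that the total availability will suffice.

We solve a more general **network game**. There is a set $V$ of $n$ *stations*, and a *state* is a vector $x\in\mathbb R_+^V$. Stage $h$ has a digraph $G_h$ with finite capacities $c_e\ge0$. Its nodes include a sink $\omega$ with no outgoing arcs and, for each station $v$, an entry node $v^-$ and an exit node $v^+$. A *move* from $x$ to $x'$ is a flow with net outflow $x_v$ at $v^-$, net inflow $x'_v$ at $v^+$, and conservation at all other nodes except $\omega$.

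Budgets $0\le\Gamma_1\le\dots\le\Gamma_k$ and an initial state $x^1$ are given. In stage $h$ an adversary announces losses $0\le\lambda_e\le c_e$ on the arcs of $G_h$, keeping the total loss of stages $1,\dots,h$ at most $\Gamma_h$. The planner then makes a move within the capacities $c-\lambda$. The planner wins by making all $k$ moves and ending in the state $0$.

For a given timetable, take $V=J$ and $x^1=b$, and put $c_i^1=a_i$ and $M=b(J)+\Gamma_k$. Let $G_h$ have the arcs

- $(j^-,j^+)$ of capacity $M$;
- $(j^-,i)$ of capacity $M$ whenever $t_{ij}\le T_h$;
- $(i,\omega)$ of capacity $c_i^h$.

**Theorem 1** The timetable is feasible if and only if the planner can win this game with a first move that saturates all arcs $(i,\omega)$.

*Proof* Read the state as the unmet demand and the flow on $(j^-,i)$ as the shipment from $i$ to $j$. Losses on the arcs $(i,\omega)$ are exactly the shortfalls. An arc of capacity $M$ always retains at least $b(J)$, so losses on it restrict no move and can be ignored. ■

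### Solution Strategy

A *rank function* is a nondecreasing submodular function $\rho$ on the subsets of $V$ with $\rho(\emptyset)=0$. Its *polymatroid* is
$$P(\rho)=\{x\ge0:x(S)\le\rho(S)\text{ for all }S\subseteq V\}.$$

For a node set $X$ of $G_h$ with $\omega\notin X$, let $\delta X$ be the set of arcs leaving $X$. Put $S_X=\{v:v^-\in X\}$ and $R_X=\{v:v^+\in X\}$, and define

$$\kappa_h(S,R)=\min\{c(\delta X):\ \omega\notin X,\ S\subseteq S_X,\ R_X\subseteq R\}.$$

This minimum cut value is nondecreasing in $S$, nonincreasing in $R$, and zero for $S=\emptyset$. Taking the union and intersection of two minimizing sets shows that it is submodular in the pair $(S,R)$.

Three known results are used.

**Fact A** (Dilworth truncation; Edmonds, 1970; Schrijver, 2003, Chapter 48). If $g$ is a rank function and $\gamma\ge0$, then $\{x\ge0:x(S)\le(g(S)-\gamma)^+\text{ for all }S\}$ is a polymatroid. Its rank function is

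$$\rho(S)=\min\Big\{\sum_l\big(g(S_l)-\gamma\big)^+:\ \{S_l\}\text{ is a partition of }S\Big\}.$$

This is the usual truncation of $g-\gamma$ on the elements with $g(v)>\gamma$. The other elements have rank zero.

**Fact B** (independent flows; Edmonds and Giles, 1977; Fujishige, 1978). Let $\rho$ be a rank function. A move from $x$ into $P(\rho)$ within capacities $c'$ exists if and only if
$$x(S_X)\le c'(\delta X)+\rho(R_X)\quad\text{for all }X\not\ni\omega.$$
For $c'=c$ this says that $x(S)\le\kappa_h(S,R)+\rho(R)$ for all $S,R$. If $x$, $c'$ and $\rho$ are integral, these moves form an integral polytope.

**Fact C** (Tardos, 1986). Linear programs whose constraint matrices have entries $0,\pm1$ are solvable in strongly polynomial time.

Put $\Delta_h=\Gamma_{h+1}-\Gamma_h$, with $\Gamma_{k+1}=\Gamma_k$. Define *critical budgets* backwards, starting from $\beta_{k+1}\equiv0$:

$$\alpha_h(v)=\big(\beta_{h+1}(v)-\Delta_h\big)^+,\qquad \beta_h(v)=\min_{R\subseteq V}\big[\kappa_h(v,R)+\alpha_h[R]\big].\tag{1}$$

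Here and below, square brackets around a set denote a **maximum**: $\alpha_h[R]=\max_{v\in R}\alpha_h(v)$, with $\alpha_h[\emptyset]=0$. It will turn out that $\beta_h(v)$ is the least budget with which the adversary, starting in stage $h$, can strand an arbitrarily small load at $v$. Likewise, $\alpha_h(v)$ is what must be left unspent in stage $h$ to do this afterwards.

Let
$$\Theta_h=\{0\}\cup\{\alpha_h(v):v\in V\},\qquad R_h(\theta)=\{v:\alpha_h(v)\le\theta\}.$$
In (1) it suffices to try $R=R_h(\theta)$ for $\theta\in\Theta_h$. Each $\beta_h(v)$ therefore takes at most $n+1$ minimum cuts.

### Procedure for the Multi-Stage Problem

A *plan* is a sequence of moves $x^1\to x^2\to\dots\to x^{k+1}=0$ within the full capacities. The **system (L)** asks for a plan that passes the following test for every stage $h$ and station $v$.

**(L1)** If $\beta_h(v)\le\Gamma_h$, then $x_v^h=0$.

**(L2)** If $\beta_h(v)>\Gamma_h$, then $G_h$ has a move within the full capacities from $x^h+\Gamma_he_v$ to a state $w$ with
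$$w(R_h(\theta))\le\theta\quad\text{for all }\theta\in\Theta_h\text{ with }\theta\le\Gamma_h.$$

Each test has its own flow variables. If the stage networks have $N$ nodes and arcs in all, then (L) is a linear system with $O(nN)$ variables and constraints and with coefficients $0,\pm1$. Adding extra load at one element is a familiar way to test membership in a single truncation; see (Imai, 1983).

The procedure is to solve (L), and to solve it again for the remaining game whenever losses are announced. The theorems below justify it.

For $\gamma\ge0$, let $W_h(\gamma)$ be the set of states from which the planner wins when stage $h$ begins and the adversary has $\gamma$ available. Write $|\lambda|=\sum_e\lambda_e$. Then $W_{k+1}(\gamma)=\{0\}$. For $h\le k$, we have $x\in W_h(\gamma)$ exactly when every loss vector with $|\lambda|\le\gamma$ allows a move from $x$ into $W_{h+1}(\gamma-|\lambda|+\Delta_h)$.

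Intersections of polymatroids need not be polymatroids, so the induction requires an additional invariant. Call a family $(\rho_\gamma)_{\gamma\ge0}$ of rank functions *regular for* $\beta:V\to\mathbb R_+$ if

**(R1)** $\rho_\gamma(v)=0$ exactly when $\beta(v)\le\gamma$;

**(R2)** for each $S$, the quantity $\rho_\gamma(S)+\min(\gamma,\beta[S])$ is nonincreasing in $\gamma$.

By (R1), the quantity in (R2) equals $\beta[S]$ once $\gamma\ge\beta[S]$. It is therefore always at least $\beta[S]$. Informally, (R2) says that a saved unit of budget destroys at least one unit of future capacity, as long as any remains.

**Theorem 2** Suppose that $W_{h+1}(\gamma+\Delta_h)=P(\rho'_\gamma)$ for all $\gamma\ge0$, where $(\rho'_\gamma)$ is regular for $\alpha_h$. Put

$$\sigma_\gamma(R)=\rho'_\gamma(R)+\min(\gamma,\alpha_h[R]),\qquad g_\gamma(S)=\min_R\big[\kappa_h(S,R)+\sigma_\gamma(R)\big].\tag{2}$$

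Then

$$W_h(\gamma)=\{x\ge0:\ x(S)\le(g_\gamma(S)-\gamma)^+\text{ for all }S\}.\tag{3}$$

*Proof* By Fact B, $x\in W_h(\gamma)$ if and only if

$$x(S_X)\le(c-\lambda)(\delta X)+\rho'_{\gamma-|\lambda|}(R_X)$$

for all $X\not\ni\omega$ and all loss vectors with $|\lambda|\le\gamma$. Fix $X$, and write $C=c(\delta X)$ and $R=R_X$. We claim that the minimum of the right side over $\lambda$ is $(C+\sigma_\gamma(R)-\gamma)^+$.

Let $\ell=|\lambda|$. The right side is nonnegative. By (2) and (R2) it is also at least

$$C-\ell+\sigma_{\gamma-\ell}(R)-(\gamma-\ell)\ \ge\ C+\sigma_\gamma(R)-\gamma.$$

If $\alpha_h[R]>\gamma$, the claimed value is attained by $\lambda=0$. Otherwise $\sigma_\gamma(R)=\alpha_h[R]$. In that case remove a total of $\ell=\min(C,\gamma-\alpha_h[R])$ from the arcs of $\delta X$. Since $\gamma-\ell\ge\alpha_h[R]$, (R1) gives $\rho'_{\gamma-\ell}(R)=0$. The right side is then $C-\ell=(C+\alpha_h[R]-\gamma)^+$. This proves the claim.

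Since $x\ge0$ and $\sigma_\gamma$ is nondecreasing in $R$, the resulting inequalities for all $X$ are equivalent to
$$x(S)\le\big(\kappa_h(S,R)+\sigma_\gamma(R)-\gamma\big)^+\quad\text{for all }S,R.$$
Minimizing over $R$ gives (3). ■

**Theorem 3** Every $W_h(\gamma)$ is a polymatroid. For each $h$, the rank functions of these polymatroids are regular for $\beta_h$. The hypothesis of Theorem 2 holds in every stage.

*Proof* For $h=k+1$ all ranks are zero and regularity is clear. Suppose that the rank functions $\tilde\rho_\gamma$ of stage $h+1$ are regular for $\beta_{h+1}$. Then $\rho'_\gamma=\tilde\rho_{\gamma+\Delta_h}$ is regular for $\alpha_h$. Property (R1) is immediate, and (R2) follows from

$$\min(\gamma,\alpha_h[S])=\min(\gamma+\Delta_h,\beta_{h+1}[S])-\min(\Delta_h,\beta_{h+1}[S]).$$

Thus Theorem 2 applies.

The maximum of nonnegative weights over a set is a rank function, so $\sigma_\gamma$ is a rank function. Minimizing over $R$ preserves submodularity, as is seen by taking the union and intersection of two minimizers. Hence $g_\gamma$ is a rank function. By (3) and Fact A, $W_h(\gamma)$ is a polymatroid whose rank function $\rho_\gamma$ is given by the partition formula.

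To prove (R1), note that $\rho_\gamma(v)=0$ exactly when $\kappa_h(v,R)+\sigma_\gamma(R)\le\gamma$ for some $R$. If $\alpha_h[R]>\gamma$, then $\rho'_\gamma(R)>0$ and so $\sigma_\gamma(R)>\gamma$. If $\alpha_h[R]\le\gamma$, then $\sigma_\gamma(R)=\alpha_h[R]$. The condition is therefore that $\kappa_h(v,R)+\alpha_h[R]\le\gamma$ for some $R$, that is, $\beta_h(v)\le\gamma$.

To prove (R2), recall that $\sigma_\gamma(R)$ is nonincreasing in $\gamma$ and is at least $\alpha_h[R]$. Hence $g_\gamma(S)$ is nonincreasing in $\gamma$ and is at least $\beta_h[S]$.

Let $\eta\le\gamma$. If $\beta_h[S]\le\eta$, the quantity in (R2) equals $\beta_h[S]$ at both $\eta$ and $\gamma$. Otherwise take a partition $\{S_l\}$ attaining $\rho_\eta(S)$, numbered so that $\beta_h[S_1]=\beta_h[S]$. Then $g_\eta(S_1)\ge\beta_h[S]>\eta$, and

$$\begin{aligned}(g_\gamma(S_1)-\gamma)^++\min(\gamma,\beta_h[S])&\le\max\big(g_\gamma(S_1),\beta_h[S]\big)\\&\le g_\eta(S_1)\\&=(g_\eta(S_1)-\eta)^++\min(\eta,\beta_h[S]).\end{aligned}$$

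Every other part satisfies $(g_\gamma(S_l)-\gamma)^+\le(g_\eta(S_l)-\eta)^+$. Add these inequalities, and use the same partition to bound $\rho_\gamma(S)$ from above. This gives (R2). ■

Theorem 3 is not yet an efficient method. Its formulas nest $k$ truncations, and direct evaluation multiplies the work by a polynomial factor in each stage. The next theorem removes the nesting.

**Theorem 4** A plan passes all tests (L1) and (L2) if and only if $x^h\in W_h(\Gamma_h)$ for every $h$. In particular, **the planner can win the network game if and only if (L) is feasible.**

*Proof* Fix $h$, put $\gamma=\Gamma_h$, and use the notation of Theorem 2. Thus $P(\rho'_\gamma)=W_{h+1}(\Gamma_{h+1})$. Define

$$\nu(S)=\min_R\big[\kappa_h(S,R)+\rho'_\gamma(R)\big],\qquad \varphi_h(S)=\min_{R:\ \alpha_h[R]\le\gamma}\big[\kappa_h(S,R)+\alpha_h[R]\big].$$

Consider the term $(\kappa_h(S,R)+\sigma_\gamma(R)-\gamma)^+$. If $\alpha_h[R]>\gamma$, it equals $\kappa_h(S,R)+\rho'_\gamma(R)$. Otherwise it equals $(\kappa_h(S,R)+\alpha_h[R]-\gamma)^+$, which is at most $\kappa_h(S,R)+\rho'_\gamma(R)$. Consequently

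$$(g_\gamma(S)-\gamma)^+=\min\big\{\nu(S),\ (\varphi_h(S)-\gamma)^+\big\}.\tag{4}$$

Call a state $x$ *safe* if $x(S)\le(\varphi_h(S)-\gamma)^+$ for all $S$. By (3), (4) and Fact B,

$$x\in W_h(\Gamma_h)\iff x\text{ is safe and has a loss-free move into }W_{h+1}(\Gamma_{h+1}).\tag{5}$$

We now show that $x$ is safe exactly when it passes the tests of stage $h$. Call $v$ *live* if $\beta_h(v)>\gamma$. By (1), $\varphi_h(S)>\gamma$ whenever $S$ contains a live station, and $\varphi_h(v)\le\gamma$ whenever $v$ is not live.

The restrictions on $w$ in (L2) say that $w(R)\le\alpha_h[R]$ for all $R$ with $\alpha_h[R]\le\gamma$. Put $\pi(u)=\alpha_h(u)$ if $\alpha_h(u)\le\gamma$, and $\pi(u)=x(V)+\gamma$ otherwise. Since $w(V)\le x(V)+\gamma$, the restrictions amount to membership in the polymatroid of the rank function $R\mapsto\pi[R]$. By Fact B, the test (L2) for $v$ is therefore equivalent to

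$$(x+\gamma e_v)(S)\le\varphi_h(S)\quad\text{for all }S.\tag{6}$$

Let $x$ be safe. The singleton inequalities give (L1). Let $v$ be live. If $v\in S$, then $x(S)\le\varphi_h(S)-\gamma$. If $v\notin S$, then $x(S)\le\varphi_h(S)$. So (6) holds.

Conversely, let $x$ pass the tests. If $S$ contains a live station, then (6) gives $x(S)\le\varphi_h(S)-\gamma$. If it does not, (L1) gives $x(S)=0$. So $x$ is safe.

The first assertion now follows from (5) by backward induction. Also by (5), every winning initial state starts a plan consisting of winning states. This gives the second assertion. ■

**Remark** There is a corresponding cut formula. Let $r_h$ be the rank function of $W_h(\Gamma_h)$. In the partition formula, the parts on which (4) takes the value $\nu$ can be merged, because $\nu$ is subadditive. Thus

$$r_h(S)=\min\Big[\kappa_h(S_0,R)+r_{h+1}(R)+\sum_{l\ge1}(\varphi_h(S_l)-\Gamma_h)^+\Big],$$

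over all $R$ and all partitions $S_0,S_1,\dots$ of $S$, where $S_0$ may be empty. As $r_{h+1}$ occurs only once, a losing state has a certificate consisting of one sequence of cuts and at most $n$ local threats per stage.

**Theorem 5** For rational data, with $k$ part of the input, the winner of the network game can be found in strongly polynomial time. If the planner wins, each move of a winning strategy can be computed in strongly polynomial time. If $x^1$, the capacities and the budgets are integers, then restricting both players to integers does not change the winner, and the moves computed against integer losses can be taken integral.

*Proof* The numbers (1) take $O(kn^2)$ minimum cuts, and (L) is solved by Fact C.

Once the losses $\lambda$ of stage $h$ are announced, the remaining game is again a network game. Its first stage has capacities $c-\lambda$ and budget $0$. Its later budgets are the original ones less the total loss so far. By Theorem 4, the first moves in solutions of its system (L) are exactly the moves to winning states. The planner makes any one of them.

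With integer data, (1), (2) and Fact A show that the rank function of $W_h(\gamma)$ is integral for integer $\gamma$. By Fact B, after integer losses the moves from an integer state to winning states form an integral polytope. Minimizing the arc flows of the first move lexicographically over (L) finds a vertex of it, using one linear program per arc.

From a losing state, the attack constructed in Theorem 2 can be taken integral. It leaves the planner either no move or only moves to losing states. Hence the adversary also needs only integers. ■

**Theorem 6** Let $s$ be the number of distinct values among $0$ and the $t_{ij}$.

1. For any $k$, feasibility of a timetable is decidable in strongly polynomial time, and each shipment of a successful policy is computable in strongly polynomial time. The least feasible common deadline $T_1=\dots=T_k$ takes $O(1+\log s)$ such tests.
2. For $k\ge2$, a feasible timetable minimizing $T_1+\dots+T_k$ is found, if one exists, with at most $2s^{k-1}$ tests. In particular, (P) is solvable in strongly polynomial time.

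With integer quantities the same holds for indivisible goods, with the same optimal values.

*Proof* Add to (L) the saturation equations of Theorem 1. They define a face of the polytope of winning first moves, so integrality is preserved. Theorems 1, 4 and 5 then give the test and the policy.

Feasibility is preserved when a deadline increases. Binary search therefore finds the least common deadline. For part 2, enumerate $T_1,\dots,T_{k-2}$. Start with $T_{k-1}$ smallest and $T_k$ largest. After a successful test, record the timetable and lower $T_k$ by one value. After a failed test, raise $T_{k-1}$ by one value. Each step discards only timetables that are infeasible or no better than a recorded one, and there are at most $2s$ steps. ■

The system (L) simplifies for a *scheduled network*. This is a digraph with a sink $\omega$ in which every other node has a supply and a departure period in $\{1,\dots,k\}$. Each arc leads to $\omega$ or to a node of a later period, so waiting is represented by arcs. In each period the losses on the departing arcs are announced, and all load at the nodes of that period must leave. The total loss is at most $\Gamma$.

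Put $\beta(\omega)=\infty$. Working backwards in time, let $C_v(\theta)$ be the total capacity of the arcs $(v,w)$ with $\beta(w)>\theta$, and set

$$\beta(v)=\min_{\theta\ge0}\big[\theta+C_v(\theta)\big],\qquad u(v)=\min_{0\le\theta\le\Gamma}\big(\theta+C_v(\theta)-\Gamma\big)^+.$$

**Theorem 7** In a scheduled network, an adaptive policy can always bring all supplies to $\omega$ if and only if an ordinary flow does so within the arc capacities, with at most $u(v)$ leaving each node $v$.

*Proof* Take the nodes other than $\omega$ as stations, with every $\Gamma_h=\Gamma$. For each arc $(v,w)$ departing in period $h$, put $(v^-,w^+)$ in $G_h$, reading $\omega^+$ as $\omega$. For each node $v$ of a later period add $(v^-,v^+)$, with a capacity $M$ exceeding $\Gamma$ plus all capacities and supplies. Plans then correspond to ordinary flows. By (1), $\beta_h(v)=\beta(v)$ up to and including the period of $v$.

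Here $\kappa_h(S,R)=\sum_{v\in S}\kappa_h(v,R)$. For $\alpha_h[R]\le\Gamma$, the function $r\mapsto(r+\alpha_h[R]-\Gamma)^+$ is superadditive on $r\ge0$. Safety therefore needs checking only on singletons.

For a departing node, safety says $x_v^h\le u(v)$. For a waiting node it is vacuous if $\beta(v)>\Gamma$. If $\beta(v)\le\Gamma$, it says $x_v^h=0$, which already follows from $u(v)=0$. Nodes of earlier periods carry no load. The result follows from (5). ■

**Remark** For one traveller and integer data the criterion reduces to $\beta(v)>\Gamma$. This is the reachability case of the acyclic problem solved by Bellitto et al. (2024). Theorem 7 shows that all interaction between many travellers is captured by the arc capacities and the node capacities $u(v)$.

The last theorem explains the restrictions in Theorem 6.

**Theorem 8** The following variants of the transportation problem are hard.

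1. Fix a rational $\mu\in[0,1)$, and let only the fraction $\mu$ of the unspent budget pass to the next stage. Then timetable feasibility is coNP-hard for $k=3$. It is also coNP-hard for $k=2$ if a Stage-II batch may have a positive lower limit.
2. If goods are indivisible and each stage has a separate budget in $\{0,1\}$, timetable feasibility is PSPACE-hard.
3. If stage durations may be chosen after the shortfalls are seen, minimizing the worst-case total time is coNP-hard for $k=3$.
4. If $k$ is part of the input, minimizing $\sum_hT_h$ is NP-hard even without shortfalls.

*Proof* Throughout, $a_i=0$ and each source produces in one stage only. An *ample* source has a batch larger than the total demand plus the budget. In parts 1 and 2 all deadlines are $1$, the routes mentioned take time $1$, and all others take time $2$.

1\. Take a graph $(U,E)$ and an integer $q\ge2$. Put $K=|E|/(1-\mu)$, $A=\binom q2-1$ and $\Gamma=qK$. Each edge is a destination of demand $1$. Each vertex has a destination of demand $\mu K$, and a stage 2 source of size $K$ serving that destination and the incident edges. In stage 3 one source of size $A+\mu\Gamma$ serves everyone. The budget is $\Gamma$ in stage 2 and is not replenished.

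After a shortfall $\ell$ in stage 2, exactly $A+\mu\ell$ is guaranteed in stage 3. Consider $p$ vertices spanning $m$ edges. The demand that no other stage 2 source reaches is $\mu pK+m$. The least total supply for it over both stages is $A+\mu pK+(1-\mu)K(p-q)^+$. By the max-flow min-cut theorem, the timetable is feasible exactly when $m\le A+|E|(p-q)^+$ for all vertex sets. This says that there is no clique of size $q$. For $\mu=0$, the last source may equally be a guaranteed stage 2 batch.

2\. Take a quantified formula in conjunctive normal form. Make a destination of unit demand for each literal and each clause. All sources have size $1$. The variables receive one stage each, in the order of quantification. An existential stage has budget $0$ and one source serving both literals. A universal stage has budget $1$ and a private source for each of its two literals. The next stage has budget $1$ and a private source for each clause. The last has budget $0$ and, for each literal, a source serving it and the clauses containing it.

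If the formula is true, the planner follows a winning assignment strategy and serves each true literal in its variable's stage. At most one clause remains for the last stage, and it uses the spare source of a true literal. If the formula is false, the adversary follows a falsifying strategy and then removes the private source of a false clause. That clause and its unserved literals need one unit more than their last sources hold.

3\. Take a graph with edges $f_1,\dots,f_p$ and an integer $q\ge1$. Let $\Gamma_2=\Gamma_3=q(q+1)$. For each end $v$ of $f_l$, make a destination $(l,v)$ of unit demand. It is reached

- in time $1$ from a stage 2 source $v$ of size $q+1$;
- in time $l+1$ from a common ample stage 2 source;
- in time $p+2-l$ from a common ample stage 3 source.

Each ample source also has a private destination of unit demand at time $1$. All other routes take time $p+2$.

To finish within $p+1$, the planner must meet the deadlines $(T_2,T_3)=(l,p+1-l)$ for some $1\le l\le p$. This is possible exactly when both ends of $f_l$ retain at least one unit. The adversary can push any $q$ vertex sources below one unit, but no $q+1$ of them. So time $p+1$ can be guaranteed exactly when there is no vertex cover of size at most $q$.

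4\. Given a set cover instance, make each element a destination of unit demand. Give each set its own stage and an ample source, at time $1$ from its elements and time $k+1$ from the rest. The least total time is the size of a smallest cover. ■

## Algorithm

The steps are stated for (P). Let $\tau_1<\dots<\tau_s$ be the distinct values among $0$ and the $t_{ij}$.

**Step 1** Set $p=1$ and $q=s$.

**Step 2** Build the stage networks for the timetable $(\tau_p,\tau_q)$. Compute the critical budgets by (1).

**Step 3** Solve (L), requiring each source to ship exactly $a_i$ in Stage-I. If the system is feasible, record the timetable and its plan, and decrease $q$ by one. Otherwise increase $p$ by one.

**Step 4** If $p\le s$ and $q\ge1$, return to Step 2.

**Step 5** If nothing was recorded, (P) is infeasible. Otherwise choose a recorded timetable of least sum and make the Stage-I shipment of its plan. When the availabilities are revealed, compute the next shipment as in Theorem 5.

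Steps 2 and 3 test a timetable of any length without change.

## Numerical Illustration

Table 1 gives the data of Sonia et al. Stage-II must supply $14$ units from batches of at most $(2,14,6)$. Take $\Gamma_2=8$, so that only the sufficiency of the total is known.

| | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $D_6$ | $a_i$ | $a_i'$ |
|---|---|---|---|---|---|---|---|---|
| $S_1$ | 26 | 23 | 59 | 38 | 19 | 20 | 6 | 8 |
| $S_2$ | 40 | 48 | 20 | 19 | 23 | 59 | 15 | 29 |
| $S_3$ | 26 | 38 | 48 | 20 | 19 | 40 | 12 | 18 |
| $b_j$ | 6 | 9 | 3 | 14 | 10 | 5 | | |

Table 1

Their schedule takes $38+20=58$ when nothing is lost. It leaves two units of $D_6$ for Stage-II. If $S_1$ and $S_3$ produce nothing more, it takes $38+59=97$.

Here $\beta_2(j)$ is the total size of the batches that reach $D_j$ within $T_2$. Table 2 lists some values.

| $T_2$ | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $D_6$ |
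|---|---|---|---|---|---|---|
| 20 | 0 | 0 | 14 | 20 | 8 | 2 |
| 23 | 0 | 2 | 14 | 20 | 22 | 2 |
| 38 | 8 | 8 | 14 | 22 | 22 | 2 |

Table 2

For $T_2\le20$, (L1) allows unmet demand only at $D_3$ and $D_4$. By (L2) it is at most $20-8=12$, which is too little. So $T_2\ge23$.

For $T_2\le38$, (L1) makes Stage-I deliver all $20$ units of $D_1$, $D_2$ and $D_6$. As $S_1$ and $S_3$ hold only $18$, this forces $T_1\ge40$.

Finally, $T_1\ge23$ always, because the destinations reachable within time $20$ can absorb only $32$ of the $33$ units on hand. So a timetable with $T_2\ge40$ also has sum at least $63$.

The value $63$ is attained at $(40,23)$ by

$$y_{12}=1,\quad y_{16}=5,\quad y_{21}=2,\quad y_{23}=3,\quad y_{24}=10,\quad y_{31}=4,\quad y_{32}=8.$$

This leaves $4$ units at $D_4$ and $10$ at $D_5$. The tests hold, since $4+8\le20$ and $14+8\le22$.

For a three-stage example, let two destinations share a stage 2 source of size $5$, and give each a private stage 3 source of size $2$. Take $\Gamma_2=\Gamma_3=4$. Then $\beta_3=\alpha_2=(2,2)$, and (L2) in stage 2 reads $x_1^2+x_2^2+4\le5+2$. Thus a total unmet demand of $3$ can be guaranteed, whereas a planner with foresight could always meet the demands $(3,2)$.

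## Concluding Remarks

a. The plans allowed by (L) are exactly the loss-free plays of winning strategies. Any linear cost of normal operation can therefore be minimized over all winning strategies by one linear program.

b. Affine decision rules cannot replace the method, even if over-delivery is allowed. Take two destinations of demand $2$ and six unit Stage-II sources, two private to each destination and two shared. With $\Gamma_2=2$, the system (L) is feasible. An affine shipment $z_{ij}(d)$ must vanish on the facet $d_i=0$, so $z_{ij}=p_{ij}d_i$ with $p_{i1}+p_{i2}\le1$. Losing the private sources of $j$ forces $p_{ij}=1$ on both shared sources, and this cannot hold for both destinations.

c. The results concern meeting all demand when batches are not carried between stages. Storage at the sources is not treated. The algorithm has not been implemented, and no claim is made about its practical speed.
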